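# Maximum likelihood for probabilistic Taylor expansions: error bounds and uniformisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless Gaussian process regression with analytic kernels for a fixed function that may lie far outside the reproducing kernel Hilbert space. Our main assumption is that the function continues analytically along almost every planar Brownian path, as elementary functions, algebraic functions and solutions of linear differential equations with polynomial coefficients do. For warped Szegő kernels with maximum likelihood scale, we prove that the posterior standard deviation bounds the error up to a subexponential factor, uniformly over all designs and warps. If the warp is also estimated by maximum likelihood, it converges to the map that uniformises the unknown Riemann surface of the function. The error and the error bars then attain the rate that is optimal when the universal cover of this surface is known. For non-entire functions we prove the same error bound for the Gaussian kernel with estimated scale and lengthscale, and deduce that maximum likelihood removes the Runge phenomenon.

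## 1 Introduction

Finitely many derivatives of an analytic function $f$ at a point $a$ determine a Taylor polynomial but not its remainder. Karvonen et al. (2023) proposed to estimate the remainder with a Gaussian process. If the prior covariance is a Taylor kernel, such as the Szegő kernel
$$K(x,y)=\frac{\sigma^2}{1-\lambda(x-a)(y-a)},\tag{1.1}$$
then the posterior mean is the Taylor polynomial and the posterior standard deviation serves as an error bar.

Three obstacles stand in the way of trusting this error bar. First, their error bound contains the norm of $f$ in the reproducing kernel Hilbert space (RKHS). This norm cannot be computed from the data, and it is infinite once $\lambda^{-1/2}$ exceeds the radius of convergence. Secondly, they find that estimating $\sigma$ and $\lambda$ together is hazardous. Thirdly, the other coefficients of a Taylor kernel cannot usefully be estimated, so the shape of the kernel seems impossible to learn.

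This paper removes all three obstacles asymptotically, under a qualitative assumption on $f$. The unknown norm can be replaced by the norm of the posterior mean, even when the former is infinite. Joint estimation recovers the radius of convergence. Finally, when the shape of the kernel is parametrised by a holomorphic change of variable, maximum likelihood finds the best one, which is the uniformisation of the Riemann surface of $f$.

### 1.1 Related Literature

For finitely smooth kernels, Karvonen et al. (2020) showed that scale estimation limits overconfidence for deterministic functions. In white noise models, Szabó et al. (2015) obtained coverage under a "polished tail" assumption that excludes long gaps in the coefficients. We make no assumption on coefficients and derive what is needed from analytic continuation. Gaussian models of truncation errors are also used in physics (Melendez et al., 2019).

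Much less is known for analytic kernels. Xu & Stein (2017) studied estimation for the Gaussian kernel when $f$ is a monomial. Pramanick & Karvonen (2026) bounded lengthscale estimates for functions in a Gaussian RKHS, all of which are entire. Karvonen & Oates (2026) argue that analytic kernels are prone to severe overconfidence. We know of no earlier guarantee for the error bars of such kernels that covers a general class of functions whose singularities place them outside the RKHS. Input warping goes back to Sampson & Guttorp (1992).

Costin & Dunne (2022, Thm. 8) proved that re-expansion in the uniformising variable is the optimal way to continue a truncated Taylor series on a *known* simply connected Riemann surface. For unknown surfaces they give empirical methods. Padé approximants need no such knowledge, but for functions with a polar set of singularities they converge on one sheet and in general only in capacity (Stahl, 1997).

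Our key estimate descends from the theory of Ostrowski overconvergence (Bourion, 1937). The idea of combining a lemma of Grishin (1983) with singularity of harmonic measures comes from the potential-theoretic approach to value distribution of Eremenko and Sodin; see Eremenko et al. (1992).

### 1.2 Contributions

The data may be any $n$ values and consecutive derivatives of $f$ on an interval. Taylor data are the case in which all points coincide.

- Theorem 2.5 bounds the error by $e^{\varepsilon n}$ posterior standard deviations for every design and every warp, however these were selected.
- Theorem 3.2 shows that the maximum likelihood warp converges to the uniformising map. This yields the rate of Costin and Dunne, with valid error bars on every sheet and without knowledge of the surface. Theorem 3.1 treats the kernel (1.1).
- Theorems 4.2 and 4.3 give the error bound for the Gaussian kernel, and Corollary 4.4 gives exponential convergence at equispaced points.

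Section 5 shows that the assumption on $f$ cannot be dropped, and that no prescribed subexponential factor can replace $e^{\varepsilon n}$ in Theorem 2.5.

### 1.3 Notation

On the unit disc $\mathbb D$ put $d(w,t)=|w-t|/|1-\bar tw|$. The Green function of $\mathbb D$ is $G=-\log d$, and $G\nu=\int G(\cdot,t)\,d\nu(t)$. For open $O\subset\mathbb D$, the function $G_O(w,t)$ is the Green function of the component containing $w$ and $t$, and zero if there is no such component. A holomorphic function is *real* if it is real on the real axis. Positive constants $c,C$ may change from line to line. They never depend on $n$, the design or the prediction point.

We count $-\infty$ as a subharmonic function and write $\mu_u=\Delta u/2\pi$ for the Riesz measure of any other subharmonic $u$. We use standard potential theory (Ransford, 1995; Port & Stone, 1978), in particular two facts.

**(F1)** A sequence of subharmonic functions on a domain that is locally uniformly bounded above has a subsequence converging to a subharmonic $u$, either in $L^1_{\rm loc}$ or locally uniformly to $-\infty$. Along it, $\limsup\max_L(u_n-\phi)\le\max_L(u-\phi)$ for compact $L$ and continuous $\phi$ (Hörmander, 1994, Sec. 3.2).

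**(F2)** If an inequality between two subharmonic functions holds on a non-degenerate interval outside a polar set, it holds on the whole interval. This is because the interval minus the polar set is non-thin at each point of the interval.

## 2 Warped Probabilistic Taylor Expansions

Fix a non-degenerate compact interval $I$, a point $a\in I$, and a bounded domain $D\supset I$ in $\mathbb C$ that is symmetric about the real axis. Let $f$ be real analytic on $I$ with $f(a)\ne0$. The last condition can be arranged by subtracting a constant prior mean.

### 2.1 Warped Szegő Kernels

A *warp* is a real holomorphic map $\psi\colon\mathbb D\to D$ such that $\psi(0)=a$ and, for some compact interval $J\subset(-1,1)$ containing $0$, we have $\psi'>0$ on $J$ and $\psi(J)=I$. It need not be injective on $\mathbb D$. With $\varphi=(\psi|_J)^{-1}$, we use the zero-mean prior on $I$ with covariance
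$$K_\psi(x,y)=\frac{\sigma^2}{1-\varphi(x)\varphi(y)}.$$
The choice $\psi(w)=a+\lambda^{-1/2}w$ gives (1.1).

Fix a connected open neighbourhood $U\subset D$ of $I$ on which $f$ is holomorphic and bounded. The Schwarz lemma gives $|\psi(w)-\psi(t)|\le\operatorname{diam}(D)\,d(w,t)$. Hence there is $\delta\in(0,1)$, independent of $\psi$, such that
$$\psi(w)\in U\quad\text{whenever}\quad d(w,t)\le\delta\text{ for some }t\in J.\tag{2.1}$$

### 2.2 Gaussian Process Regression

A *design* is a tuple $(x_1,\dots,x_n)\in I^n$ with $x_1=a$. At a point that occurs $k$ times we observe $f,f',\dots,f^{(k-1)}$. Equivalently, we observe the corresponding data of $g=f\circ\psi$ at the points $w_j=\varphi(x_j)$.

The RKHS of $1/(1-w\bar t)$ is the Hardy space $H^2$, with norm $\|\cdot\|$. Its elements with zero data form the subspace $BH^2$, where
$$B(w)=\prod_{j=1}^n\frac{w-w_j}{1-w_jw}.$$
The minimum-norm interpolant $h$ of $g$ is a real polynomial of degree less than $n$ divided by $\prod_j(1-w_jw)$. The posterior mean is $s_\psi=h\circ\varphi$ and the posterior variance is $\sigma^2B(\varphi)^2/(1-\varphi^2)$. The maximum likelihood scale is $\sigma_{\rm ML}^2=\|h\|^2/n$. With this scale, the posterior standard deviation is
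$$\operatorname{sd}_\psi(x)=\frac{A_\psi(x)E_\psi(x)}{\sqrt n},\qquad A_\psi(x)=\frac{\|h\|}{\sqrt{1-\varphi(x)^2}},\qquad E_\psi(x)=|B(\varphi(x))|.\tag{2.2}$$
Note that $A_\psi\ge\|h\|\ge|f(a)|$.

The function $h/B$ is the sum of the principal parts of $g/B$. Therefore, if a contour $\Gamma$ encloses the $w_j$ and $g$ is holomorphic on and inside it,
$$\frac1{2\pi i}\int_\Gamma\frac{g(t)\,dt}{B(t)(t-w)}=\begin{cases}(g-h)(w)/B(w),&w\text{ inside }\Gamma,\\-h(w)/B(w),&w\text{ outside }\Gamma.\end{cases}\tag{2.3}$$

**Lemma 2.1.** *There is $C$ such that $|f-s_\psi|\le C^nE_\psi$ on $I$ for all warps and designs.*

*Proof.* Let $\Gamma$ bound the union of the $d$-discs of radius $\delta$ about $w=\varphi(x)$ and the $w_j$. By (2.1), formula (2.3) applies. On $\Gamma$ we have $|g|\le C$, $|B|\ge\delta^n$ and $|t-w|\ge\delta(1-|t|^2)/2$. The integral of $|dt|/(1-|t|^2)$ over each of the $n+1$ circles is $2\pi\delta/(1-\delta^2)$. ∎

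To *recentre at* $x\in I$ means to compose $\psi$, $h$ and $B$ with $M(w)=(w+\varphi(x))/(1+\varphi(x)w)$, so that $x$ corresponds to $w=0$. Since $|h(w)|\le\|h\|(1-|w|^2)^{-1/2}$,
$$|h(M(w))|\le2A_\psi(x)(1-|w|^2)^{-1/2}.\tag{2.4}$$

### 2.3 Continuation Along Brownian Paths

**Definition 2.2.** The function $f$ is *Brownian-continuable in $D$* if, for each $x\in I$, its germ at $x$ almost surely continues analytically along planar Brownian motion from $x$, up to every time before the exit from $D$. We use the same definition for $D=\mathbb C$.

Brownian motion avoids a given polar set at positive times. The condition therefore holds in $\mathbb C$ whenever $f$ continues along all paths that avoid some polar set. This covers meromorphic functions, algebraic functions, solutions of linear differential equations with polynomial coefficients, and the class of Stahl (1997).

The condition is preserved by arithmetic operations, differentiation, integration, exponentials, logarithms and roots, provided that the result is analytic on $I$. Indeed, a non-zero holomorphic function on a Riemann surface has only countably many zeros. Nothing is assumed about the location, type or strength of the singularities.

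In the rest of Section 2 and in Section 3, $f$ is Brownian-continuable in $D$.

### 2.4 Growth of Interpolants

The following lemma is due to Grishin (1983).

**Lemma 2.3.** *If $u_1\le u_2$ are subharmonic, then $\mu_{u_1}\le\mu_{u_2}$ on $\{u_1=u_2>-\infty\}$.*

*Proof.* Let $\xi$ belong to this set and let $Y_t$ be the closed disc of radius $t$ about $\xi$. Jensen's formula gives $\int_0^r(\mu_{u_2}-\mu_{u_1})(Y_t)\,dt/t\ge0$ for all small $r$. Thus $\mu_{u_1}(Y_t)\le\mu_{u_2}(Y_t)$ for arbitrarily small $t$. Apply the Vitali–Besicovitch covering theorem. ∎

Let $n$ run through an infinite set of positive integers. Suppose that we are given:

- real holomorphic maps $\psi_n\colon\mathbb D\to D$, each taking a compact interval $J_n\ni0$ onto $I$;
- Blaschke products $B_n$ with at most $n$ zeros, all in $J_n$;
- real holomorphic functions $h_n$ on $\mathbb D$ such that $(f\circ\psi_n-h_n)/B_n$ is holomorphic near $J_n$ and $|h_n|\le e^{mn+o(n)}$ uniformly on compact sets, where $0\le m<\infty$.

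Let $\nu_n$ put mass $1/n$ at each zero of $B_n$. After passing to a subsequence, $\psi_n\to\psi$ locally uniformly, $\nu_n\to\nu$ vaguely in $\mathbb D$, and
$$n^{-1}\log^+|h_n|\to v,$$
where $v$ is subharmonic and $0\le v\le m$. We may also assume that $J_n$ converges to an interval, and we denote its intersection with $\mathbb D$ by $J$. This interval carries $\nu$, and it is non-degenerate because $\psi_n(J_n)=I$. By Hurwitz's theorem, $\psi(\mathbb D)\subset D$.

Let $O$ be the interior of $\{v=0\}$. Call a component of $O$ *charged* if it has positive $\nu$-measure. The next proposition says, roughly, that the interpolants must grow outside $O$ at least as fast as their error decays inside it.

**Proposition 2.4.** *Along a further subsequence, the following hold.*

1. *There is a subharmonic function $\kappa\le m$ on $\mathbb D$ such that $\kappa+G_O\nu=v+G\nu$.*
2. *$\limsup n^{-1}\log|((f\circ\psi_n-h_n)/B_n)(0)|\le\kappa(0)$.*
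3. *Every charged component $\Omega$ is simply connected and meets $J$ in an interval. On $\Omega$, the $h_n$ converge locally uniformly to a function that equals $f\circ\psi$ near $\Omega\cap J$.*

*Proof.* **Step 1: The geometry of $O$.** The extended maximum principle for the bounded function $v$ gives:

(H) If a compact subset of $\mathbb D$ lies in $O$ apart from finitely many points, then all bounded components of its complement lie in $O$.

In particular, the components of $O$ are simply connected, and so regular for the Dirichlet problem. A point is *accessible* from an open set if it is the endpoint of a path that otherwise lies in that set. We need two consequences of (H).

(a) *If a component $\Omega$ meets $\mathbb R$, then $\Omega\cap\mathbb R$ is an interval, and at most two points of $(-1,1)\setminus\Omega$ are accessible from $\Omega$.*

Since the $h_n$ are real, $\Omega$ is symmetric. Let $\xi<\eta$ be points of $(-1,1)$ that belong to $\Omega$ or are accessible from it, and join them by a path $\gamma$ through $\Omega$. The closed curve formed by $\gamma$ and its reflection has odd winding number about every point of $(\xi,\eta)\setminus\gamma$. By (H), $(\xi,\eta)\subset\Omega$. This gives both claims.

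(b) *If $Y\subset\mathbb D$ is a disc and $V,V'$ are distinct components of $Y\cap O$, then at most one point of $Y\setminus O$ is accessible from both.*

Two such points could be joined by one arc through $V$ and another through $V'$. By (H), the interior of the resulting Jordan curve would be a connected subset of $Y\cap O$ meeting both $V$ and $V'$.

**Step 2: The limit of the errors.** Consider the pairs $(w,p)$, where $w\in\mathbb D$ and $p$ is a holomorphic germ at $\psi(w)$, with the topology of analytic continuation. Let $\mathcal S$ be the component containing $(0,p_0)$, where $p_0$ is the germ of $f$ at $\psi(0)$. This is a Riemann surface with local coordinate $\tau(w,p)=w$. Let $N$ be the component of $\psi^{-1}(U)$ containing $J$. Using the germs of $f|_U$, we regard $N$ as a subset of $\mathcal S$.

By conformal invariance and Definition 2.2, Brownian motion from any point of $J$ almost surely lifts to $\mathcal S$ until it leaves $\mathbb D$. If $\psi$ is constant, then $\mathcal S=\mathbb D$ and this is trivial.

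On any compact subset of $\mathcal S$, the functions $g_n(w,p)=p(\psi_n(w))$ are defined and holomorphic for large $n$, and they converge uniformly to $p(\psi(w))$. By (F1) and a diagonal argument, we may assume that
$$n^{-1}\log|g_n-h_n\circ\tau|\to u$$
for a subharmonic $u$ on $\mathcal S$. The $g_n$ are locally bounded, so $\max(u,0)=v\circ\tau$. Since $\{u<0\}$ is open, it follows that
$$u\le v\circ\tau,\quad\text{with equality on }\tau^{-1}(\mathbb D\setminus O).\tag{2.5}$$
Counting zeros gives $\mu_u\ge\nu$ on $N$, unless $u\equiv-\infty$.

The map $\tau$ is injective on $\{u<0\}$. To see this, suppose that $u<0$ at $(w,p)$ and $(w,p')$. By (F1), $h_n$ converges near $w$ to both $p\circ\psi$ and $p'\circ\psi$. Hence $p=p'$ if $\psi$ is non-constant. For constant $\psi$ there is nothing to prove.

**Step 3: Charged components.** Let $\Omega$ be charged. By (a), $\Omega\cap J$ is an interval, so it lies in a single component $\hat\Omega$ of $\tau^{-1}(\Omega)$. On $\hat\Omega$ we have $u\le0$, and $u\not\equiv0$ because $\nu(\Omega)>0$. Thus $u<0$ on $\hat\Omega$, and $\tau$ is injective there.

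The relatively closed set $Z=\Omega\setminus\tau(\hat\Omega)$ is polar, since Brownian motion from $\Omega\cap J$ does not hit it before leaving $\Omega$. By (F1), $h_n$ converges locally uniformly on $\Omega\setminus Z$ to a continuation of $f\circ\psi$. Each point of $Z$ is surrounded by arbitrarily small circles that miss $Z$, so the maximum principle extends the convergence to $\Omega$. This proves assertion 3.

The negative subharmonic function $u\circ(\tau|_{\hat\Omega})^{-1}$ extends across $Z$. By the Riesz decomposition, it is at most $-G_\Omega\nu$. Outside the charged components $G_O\nu=0$. Together with (2.5), this gives
$$u\le v-G_O\nu\quad\text{on }J.\tag{2.6}$$

**Step 4: The exit distribution.** Start Brownian motion $W$ from the measure $\nu|_O$ and let $T$ be its exit time from $O$. Let $\beta$ be the distribution of $W_T$, restricted to $\mathbb D$. We claim that
$$\beta':=\beta+\nu|_{\mathbb D\setminus O}\le\mu_v.\tag{2.7}$$
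If $u\equiv-\infty$, then $v$ vanishes outside the polar set $\mathbb D\setminus\tau(\mathcal S)$, so $O=\mathbb D$ and $\beta'=0$. Assume that $u\not\equiv-\infty$. Lemma 2.3 and (2.5), applied on $N$, give $\nu|_{\mathbb D\setminus O}\le\mu_v$. The measure $\beta$ has no atoms, so $\beta(\mathbb R)=0$ by (a). It therefore suffices to show that $\beta\le\mu_v$ off $\mathbb R$.

Let $Y$ be an open disc with rational centre and radius whose closure lies in $\mathbb D\setminus\mathbb R$. For a component $V$ of $Y\cap O$, let $\mathcal E_V$ be the event that $W_T\in Y$ and $W_t\in V$ for all $t<T$ close to $T$. Let $\beta_V$ be the distribution of $W_T$ on $\mathcal E_V$, so that $\beta|_Y=\sum_V\beta_V$.

The measure $\beta_V$ is carried by the set $S_V$ of points of $Y\setminus O$ accessible from $V$. This set is a continuous image of a Borel set of paths, and hence is universally measurable. By (b) and the absence of atoms,
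$$\beta|_{S_V}=\beta_V.\tag{2.8}$$

Define $P_V=1_VG_O\nu$ on $Y$. It is continuous by regularity and dominated convergence, as $G$ is bounded on $Y\times J$. If $\phi\in C_c^\infty(Y)$, then $\phi1_V$ is smooth on $O$ and vanishes on $J$. Dynkin's formula for this function gives
$$\int\phi\,d\beta_V=\frac1{2\pi}\int_YP_V\,\Delta\phi.$$
Thus $P_V$ is subharmonic with Riesz measure $\beta_V$.

Call $(Y,V)$ *good* if $V$ lies in a charged component $\Omega$ and $\tau$ has a holomorphic section $\iota\colon Y\to\mathcal S$ with $\iota(V)\subset\hat\Omega$. For a good pair, Step 3 and (2.5) give
$$u\circ\iota+P_V\le v\quad\text{on }Y,\quad\text{with equality on }Y\setminus O.$$
Lemma 2.3 and (2.8) then yield $\beta|_{S_V}\le\mu_v$.

On the event $W_T\in\mathbb D\setminus\mathbb R$, the path almost surely lifts to $\mathcal S$ up to *and including* time $T$. A local section through the endpoint of the lift shows that the path belongs to $\mathcal E_V$ for some good pair. Hence the countably many sets $S_V$ of good pairs carry $\beta$, which proves (2.7).

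**Step 5: Conclusion.** The strong Markov property and regularity give $G\nu=G_O\nu+G\beta'$ on $\mathbb D$. Write $v=v_0-G\mu_v$, where $v_0\le m$ is the least harmonic majorant. By (2.7),
$$\kappa:=v+G\beta'=v_0-G(\mu_v-\beta')$$
is subharmonic and at most $m$. This proves assertion 1.

The map $t\mapsto G(\cdot,t)\in L^1(\mathbb D)$ is continuous and tends to zero as $|t|\to1$, so $n^{-1}\log|B_n|\to-G\nu$. Consequently the subharmonic functions $n^{-1}\log|(g_n-h_n)/B_n|$ converge on $N$ to a subharmonic $k$ with $k-G\nu=u$. By (2.6), $k\le\kappa$ on $J$ outside the polar set $\{G\nu=\infty\}$. By (F2), $k(0)\le\kappa(0)$, and (F1) gives assertion 2. ∎

### 2.5 Error Bounds

**Theorem 2.5.** *Let $f$ be Brownian-continuable in $D$ and let $\varepsilon>0$. There is $n_0$ such that*
$$|f(x)-s_\psi(x)|\le e^{\varepsilon n}\operatorname{sd}_\psi(x)$$
*for every design of size $n\ge n_0$, every warp $\psi$ and every $x\in I$.*

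*Proof.* Suppose that the bound fails along a sequence of designs, warps and points with $n\to\infty$. By Lemma 2.1 and (2.2), $|f(a)|\le A_\psi(x)\le C^n$ along this sequence. We may therefore assume that $n^{-1}\log A_\psi(x)\to m\in[0,\infty)$. Recentre at $x$. By (2.4), Proposition 2.4 applies with this $m$ and gives
$$\limsup\frac1n\log\frac{|f(x)-s_\psi(x)|}{E_\psi(x)}\le m.$$
By assumption, the left-hand side is at least $m+\varepsilon$. ∎

Because the bound is uniform, the design and the warp may depend on the data in any way.

## 3 Parameter Estimation

Express the data as the divided differences $f[x_1],f[x_1,x_2],\dots,f[x_1,\dots,x_n]$. This linear transformation does not depend on the kernel parameters. Put
$$\Theta_\psi(x,y)=\frac{d(\varphi(x),\varphi(y))}{|x-y|},$$
extended continuously to the diagonal. By Cauchy's determinant formula, the covariance matrix of the divided differences for $\sigma=1$ has determinant $\prod_{i\ne j}\Theta_\psi(x_i,x_j)\prod_i(1-w_i^2)^{-1}$. By continuity this also holds for repeated points. After inserting $\sigma_{\rm ML}$ and dropping a constant, twice the negative log-likelihood is
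$$\ell_n(\psi)=2\sum_{i=1}^n\log A_\psi(x_i)+\sum_{i\ne j}\log\Theta_\psi(x_i,x_j).\tag{3.1}$$

### 3.1 Simultaneous Estimation of $\sigma$ and $\lambda$

**Theorem 3.1.** *Let $f$ be Brownian-continuable in $\mathbb C$, with radius of convergence $R<\infty$ at $a$. For the kernel (1.1) and the data $f(a),\dots,f^{(n-1)}(a)$, the joint maximum likelihood estimate exists for large $n$, and $\lambda_{\rm ML}\to R^{-2}$.*

*Proof.* Put $\rho=\lambda^{-1/2}$ and let $a_k$ be the Taylor coefficients of $f$. Then $\|h\|^2=\sum_{k<n}a_k^2\rho^{2k}$ and
$$n^{-2}\ell_n=2n^{-1}\log\|h\|-(1-n^{-1})\log\rho.$$
Fix $\rho$ and let $m$ be a subsequential limit of $n^{-1}\log\|h\|$. The Cauchy–Hadamard formula gives $0\le m\le\log^+(\rho/R)$.

Apply Proposition 2.4 to $\psi_n(w)=a+\rho w$, with $I$ small and $D$ large. Here $\nu$ is the unit mass at $0$. Assertion 1 gives $G_O\nu>0$ on $\{|w|<e^{-m}\}$, so this disc lies in the charged component. Assertion 3 then gives $\rho e^{-m}\le R$. Hence $m=\log^+(\rho/R)$.

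The functions $n^{-2}\ell_n$ are convex in $\log\rho$ and converge pointwise to $2\log^+(\rho/R)-\log\rho$, whose unique minimiser is $\rho=R$. The claim follows. ∎

### 3.2 The Uniformising Warp

Let $\mathcal R$ be the Riemann surface of $f$ over $D$. It consists of the germs obtained by continuing $f$ along paths in $D$, together with the algebraic branch points over $D$ near which $f$ is bounded. Since $\mathcal R$ has a bounded non-constant projection to $D$, its universal cover is $\mathbb D$.

Lift the projection and the function to this cover, obtaining $\psi_*\colon\mathbb D\to D$ and a holomorphic $g_*\colon\mathbb D\to\mathbb C$. Normalise the cover so that $0$ corresponds to the germ of $f$ at $a$ and $\psi_*'(0)>0$. By symmetry and uniqueness, $\psi_*$ is real. Lifting $I$ gives a real local inverse $\varphi_*$ of $\psi_*$ with $\varphi_*(a)=0$, so $\psi_*$ is a warp. Put $J_*=\varphi_*(I)$, and shrink $U$ and $\delta$ so that $\varphi_*\colon U\to\mathbb D$ is holomorphic.

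We use the following standard lifting property.

(L) Let $\Omega$ be simply connected and $\psi\colon\Omega\to D$ holomorphic, with $\psi(t)\in I$. If the germ of $f\circ\psi$ at $t$ extends to a holomorphic $g$ on $\Omega$, then the germ of $\varphi_*\circ\psi$ extends to a holomorphic map $\Omega\to\mathbb D$.

For constant $\psi$ this is clear. Otherwise the germs of $g\circ\psi^{-1}$ define a map into $\mathcal R$ away from the critical points of $\psi$. It extends across them because $g\circ\psi^{-1}$ is a bounded Puiseux series there, and it then lifts to the universal cover.

The quantity $E_*=E_{\psi_*}$ is the best possible rate for functions on this cover. If $B_*$ is the Blaschke product for $\psi_*$, then $\pm B_*$ are bounded by one and both give zero data. Every method therefore errs at $x$ by at least $E_*(x)$ for one of the functions $\pm B_*\circ\varphi_*$. For Taylor data, $E_*(x)=|\varphi_*(x)|^n$ is the rate of Costin & Dunne (2022). As in their work, optimality refers to all bounded functions on the universal cover.

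### 3.3 Simultaneous Estimation of $\sigma$ and $\psi$

For any warp, (2.1) and the Schwarz lemma for $\varphi_*\circ\psi$ give
$$\Theta_{\psi_*}/\Theta_\psi\le1/\delta.\tag{3.2}$$
Thus $\ell_n$ is bounded below, and approximate minimisers exist.

**Theorem 3.2.** *Let $f$ be Brownian-continuable in $D$. For each $n$, take any design of size $n$ and any warp $\psi_n$ with $\ell_n(\psi_n)\le\inf_\psi\ell_n(\psi)+o(n^2)$. Let $h_n$ and $B_n$ be the corresponding interpolant and Blaschke product.*

1. *$\psi_n\to\psi_*$ and $h_n\to g_*$ locally uniformly on $\mathbb D$.*
2. *Uniformly on $I$,*
$$\operatorname{sd}_{\psi_n}=e^{o(n)}E_*\qquad\text{and}\qquad|f-s_{\psi_n}|\le e^{o(n)}E_*.$$
3. *On each compact subset of $\mathbb D$ that contains no critical point of $\psi_*$, we have $|f\circ\psi_n-h_n|\le e^{o(n)}|B_n|$. Here $f$ denotes, at $w$, the branch $g_*\circ\psi_*^{-1}$ given by the local inverse of $\psi_*$ at $w$.*

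Assertion 3 extends the error bound to every sheet of $\mathcal R$.

*Proof.* It suffices to show that every subsequence has a further subsequence along which the assertions hold.

**Step 1: Choice of a centre.** Apply (2.3) to $g_*$, with $|w|=1$ and $\Gamma$ a circle of radius close to one. Since $J_*$ is compact, the interpolant of $g_*$ has norm at most $C_\varepsilon e^{\varepsilon n}$ for every $\varepsilon>0$. Hence $\log A_{\psi_*}=o(n)$ uniformly on $I$. Put
$$\Pi_i=\prod_{j\ne i}\frac{\Theta_{\psi_*}(x_i,x_j)}{\Theta_{\psi_n}(x_i,x_j)}.$$
By (3.1), $\sum_i(2\log A_{\psi_n}(x_i)-\log\Pi_i)\le o(n^2)$. So there is $i=i(n)$ with
$$2\log A_{\psi_n}(x_i)\le\log\Pi_i+o(n).\tag{3.3}$$
By (3.2), we may assume that $n^{-1}\log A_{\psi_n}(x_i)\to m\in[0,\infty)$. Recentre at $x_i$ with the Möbius map $M_n$. Apply Proposition 2.4 to $\psi_n\circ M_n$, $h_n\circ M_n$ and the $n-1$ zeros with indices $j\ne i$. The symbols $\psi,\nu,J,N,O$ refer to this application.

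**Step 2: Comparison with the uniformisation.** On $N$ put $\chi=\varphi_*\circ\psi$, and define
$$r(w,t)=\frac{d(\chi(w),\chi(t))}{d(w,t)},\qquad\Lambda(w)=\int\log r(w,t)\,d\nu(t).$$
For $t\in J$, the function $r(\cdot,t)$ extends to the modulus of a holomorphic function on $N$, and it is at most $1/\delta$ as in (3.2). Thus $\Lambda$ is subharmonic.

By assertion 3 of Proposition 2.4 and (L), $\chi$ extends from $\Omega\cap J$ to a holomorphic map $\Omega\to\mathbb D$ for each charged $\Omega$. The Schwarz–Pick lemma gives $G_\Omega(w,t)\le G(\chi(w),\chi(t))$ for $w,t\in\Omega\cap J$. At points of $J$ where $G\nu$ is finite, we obtain
$$\Lambda\le G\nu-G_O\nu=\kappa-v\le m.$$
By (F2), $\Lambda(0)\le m$.

Define $r_n$ like $r$, using $\varphi_*\circ\psi_n\circ M_n$ in place of $\chi$. Then $n^{-1}\log\Pi_i=\int\log r_n(0,t)\,d\nu_n(t)$, and $r_n(0,\cdot)\to r(0,\cdot)$ locally uniformly on $N$. On the support of $\nu_n$ we also have $r_n(0,t)\le\theta/|t|$, where $\theta<1$ is the $d$-diameter of $J_*$. Split the integral at a radius close to one. Use upper semicontinuity of $\log r(0,\cdot)$ on the inner part and the last bound on the outer part. Together with (3.3), this gives
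$$2m\le\limsup n^{-1}\log\Pi_i\le\Lambda(0)+(1-\nu(\mathbb D))\log\theta\le m.$$
Therefore $m=0$, $\nu(\mathbb D)=1$ and $\Lambda(0)=0$.

It follows that $v=0$, so $O=\mathbb D$ is charged and $\chi$ is a holomorphic self-map of $\mathbb D$. By the Schwarz–Pick lemma, $r\le1$. Since $\Lambda(0)=0$, equality holds somewhere, and so $\chi$ is an automorphism. It is real and increasing. We have shown that
$$\psi_n\circ M_n\to\psi_*\circ\chi,\qquad h_n\circ M_n\to g_*\circ\chi.$$

**Step 3: Undoing the recentring.** The map $\psi_*\circ\chi$ has positive derivative on $\chi^{-1}(J_*)\ni0$ and takes this interval onto $I$. For large $n$, the map $\psi_n\circ M_n$ is therefore increasing on a slightly larger interval whose image contains $I$ in its interior. Consequently $M_n^{-1}\circ\varphi_n\to\chi^{-1}\circ\varphi_*$ in $C^1(I)$. Evaluation at $a$ gives $M_n\to\chi$, which proves assertion 1.

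We also obtain $\varphi_n\to\varphi_*$ in $C^1(I)$. Hence $\Theta_{\psi_n}/\Theta_{\psi_*}\to1$ uniformly, and $E_{\psi_n}=e^{o(n)}E_*$. Since $m=0$, we have $\|h_n\|=e^{o(n)}$. Assertion 2 follows from (2.2) and Theorem 2.5.

**Step 4: Other sheets.** Let $Z$ be the set of critical points of $\psi_*$. It is discrete and disjoint from $J_*$. On compact subsets of $\mathbb D\setminus Z$, the functions $n^{-1}\log|(f\circ\psi_n-h_n)/B_n|$ are subharmonic for large $n$, and the numerators tend to zero. These functions are locally uniformly bounded above; near $J_*$ this follows from the maximum principle. Any limit $k$ satisfies $k(w)\le\max_{t\in J_*}G(w,t)$. Thus $k$ extends across $Z$, and $k\le0$ by the maximum principle. Now (F1) gives assertion 3. ∎

## 4 The Gaussian Kernel

Proposition 2.4 does not require $h_n$ to come from a Szegő kernel. We now apply it to the kernel $\sigma^2\exp(-\lambda(x-x')^2/2)$, whose lengthscale is $\lambda^{-1/2}$. In this section $f$ is Brownian-continuable in $\mathbb C$, and $y=\operatorname{Im}z$.

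For $\sigma=1$, the complex RKHS consists of the entire functions with finite norm
$$\|F\|_\lambda^2=\frac\lambda\pi\int_{\mathbb C}|F(z)|^2e^{-2\lambda y^2},$$
where integration is with respect to area (Steinwart et al., 2006). We have $|F(z)|\le\|F\|_\lambda e^{\lambda y^2}$ and $\|z^ke^{-\lambda z^2/2}\|_\lambda^2=k!/\lambda^k$.

The posterior mean $s_\lambda$ is the minimum-norm interpolant, and $\|s_\lambda\|_\lambda\ge|f(a)|$. With maximum likelihood scale,
$$\operatorname{sd}_\lambda(x)=\frac{\|s_\lambda\|_\lambda Q_\lambda(x)}{\sqrt n},\qquad Q_\lambda(x)=\sup\{|F(x)|:\|F\|_\lambda\le1,\ F\text{ has zero data}\}.$$
Write $\omega(z)=\prod_j(z-x_j)$.

### 4.1 Error Bounds

We use two classical results for a subharmonic weight $\Phi\not\equiv-\infty$ on $\mathbb C$. In both, $C_0$ is an absolute constant.

- If $\Delta\Phi\ge\gamma>0$ and $\int|\alpha|^2e^{-\Phi}<\infty$, then $\bar\partial u=\alpha$ has a solution with $\int|u|^2e^{-\Phi}\le C_0\gamma^{-1}\int|\alpha|^2e^{-\Phi}$ (Hörmander, 1994, Sec. 4.2).
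- If $\Phi(0)>-\infty$, there is an entire $F_0$ with $F_0(0)=1$ and $\int|F_0|^2e^{-\Phi}(1+|z|^2)^{-2}\le C_0e^{-\Phi(0)}$ (Ohsawa & Takegoshi, 1987).

**Lemma 4.1.** *There is $t_1\ge1$ such that the following hold for all designs and all $x\in I$.*

1. *If $\lambda\ge t_1n$, then $\|s_\lambda\|_\lambda\le Cn$ and $|f(x)-s_\lambda(x)|\le CnQ_\lambda(x)$.*
2. *If $0<t_0n\le\lambda\le t_1n$, then $\|s_\lambda\|_\lambda\le C^n$ and $Q_\lambda(x)\ge C^{-n}|\omega(x)|$, where $C$ depends on $t_0$.*

*Proof.* Put $x_0=x$ and $b^2=2(n+1)/\lambda$. If $t_1$ is large and $\lambda\ge t_1n$, the closed discs of radius $2b$ about $x_0,\dots,x_n$ lie in $U$. Let $\phi(z)=\log|z/b|^2+1-|z/b|^2$ for $|z|<b$, and $\phi(z)=0$ otherwise. Then $\phi\le0$ and $\Delta\phi\ge-4/b^2$, so
$$\Phi(z)=2\lambda y^2+\sum_{j=0}^n\phi(z-x_j)\quad\text{satisfies}\quad\Delta\Phi\ge2\lambda.$$
Choose a smooth cut-off $\zeta$ with $|\nabla\zeta|\le C/b$ that equals one on the discs of radius $b$ and is supported in those of radius $2b$. Hörmander's estimate solves $\bar\partial u=f\bar\partial\zeta$ with $\int|u|^2e^{-\Phi}\le Cn/\lambda$. The singular weight forces $u$ to vanish at $x_0,\dots,x_n$, with multiplicities. Thus $F=\zeta f-u$ is entire, interpolates $f$ at these points, and has $\|F\|_\lambda\le Cn$. Since $s_\lambda$ is an orthogonal projection of $F$, assertion 1 follows.

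For assertion 2, let $p$ be the polynomial of degree less than $n$ that interpolates $e^{\lambda z^2/2}f$ on the design. By Cauchy's formula for divided differences, the coefficients of $p$ are at most $C^n$ in modulus. So are those of $\omega$. Hence $e^{-\lambda z^2/2}p$ and $e^{-\lambda z^2/2}\omega$ have norms at most $C^n$. The first interpolates $f$ and the second has zero data. ∎

**Theorem 4.2.** *Let $t_0,\varepsilon>0$. For all large $n$, every design, every $\lambda\ge t_0n$ and every $x\in I$,*
$$|f(x)-s_\lambda(x)|\le e^{\varepsilon n}\operatorname{sd}_\lambda(x).$$

*Proof.* Take a sequence of counterexamples. By Lemma 4.1 we may assume that $\lambda/n\to t\in(0,\infty)$ and that
$$n^{-1}\log\|s_\lambda\|_\lambda\to m\in[0,\infty),\qquad n^{-1}\log\left|\frac{f(x)-s_\lambda(x)}{\omega(x)}\right|\to e_0>-\infty.$$
We may also assume that the empirical distributions of the $x_j-x$ converge. Then $L_n(z)=n^{-1}\log|\omega(x+z)|$ converges to a subharmonic $L$, uniformly outside a compact set.

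For large $\rho$, apply Proposition 2.4 to $\psi_n(w)=x+\rho w$ and $h_n=s_\lambda\circ\psi_n$, with $D$ a large disc. Here $v(z/\rho)\le m+ty^2$. The functions $n^{-1}\log|B_n(z/\rho)|-L_n(z)$ are harmonic on $|z|<\rho$ and converge uniformly. Adding their limit to $\kappa(z/\rho)$ gives a subharmonic $k$ on $|z|<\rho$ such that
$$k+L\le m+ty^2\qquad\text{and}\qquad k(0)\ge e_0.\tag{4.1}$$
In particular, $e_0$ is finite. By the maximum principle these functions are locally bounded above, uniformly in $\rho$. Letting $\rho\to\infty$ and using (F1), we obtain a subharmonic $k$ satisfying (4.1) on $\mathbb C$.

For $0<\eta<1$ put $k_\eta=(1-\eta)k-\frac12\eta t\operatorname{Re}z^2$. Then
$$k_\eta+L\le m+ty^2+\eta\left(L-\tfrac12t|z|^2\right)\le m+C\eta+ty^2-\tfrac14\eta t|z|^2,$$
with $C$ independent of $\eta$. Use (F1) on a large disc and uniform convergence outside it. After increasing $C$, we get for large $n$
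$$k_\eta+L_n\le m+C\eta+(\lambda/n)y^2-\tfrac18\eta t|z|^2\quad\text{on }\mathbb C.\tag{4.2}$$

Take $F_0$ from the Ohsawa–Takegoshi theorem with $\Phi=2nk_\eta$, and set $F(x+z)=F_0(z)\omega(x+z)$. This function has zero data and $F(x)=\omega(x)$. By (4.1) and (4.2),
$$n^{-1}\log\|F\|_\lambda\le m+C\eta-(1-\eta)e_0+o(1).$$
Since $Q_\lambda(x)\ge|\omega(x)|/\|F\|_\lambda$,
$$\liminf n^{-1}\log\big(\operatorname{sd}_\lambda(x)/|\omega(x)|\big)\ge(1-\eta)e_0-C\eta.$$
For a sequence of counterexamples the left-hand side is at most $e_0-\varepsilon$. This is a contradiction for small $\eta$. ∎

### 4.2 Simultaneous Estimation of $\sigma$ and $\lambda$

The counterpart of (3.1) is $\ell_n(\lambda)=2n\log\|s_\lambda\|_\lambda+\log\det\Gamma_\lambda$, where $\Gamma_\lambda$ is the covariance matrix of the divided differences for $\sigma=1$. Let $\lambda_n$ be any sequence such that $\ell_n(\lambda_n)\le\ell_n(tn)+o(n^2)$ for each fixed $t>0$. Every exact or approximate maximum likelihood estimate has this property.

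**Theorem 4.3.** *If $f$ is not entire, then $\liminf\lambda_n/n>0$ for any sequence of designs. Consequently $|f-s_{\lambda_n}|\le e^{o(n)}\operatorname{sd}_{\lambda_n}$ uniformly on $I$.*

*Proof.* We first show that there is $c>0$ such that, for large $n$ and every design,
$$|f[x_1,\dots,x_{j+1}]|\ge c^n\quad\text{for some }j\text{ with }3n/4\le j<n.\tag{4.3}$$
Otherwise these divided differences are superexponentially small along a sequence of designs, while the others are at most $C^n$. By Newton's formula, the interpolation polynomials $p_n$ then satisfy $|p_n|\le C^n\rho^{3n/4}$ on $|z-a|\le\rho$, for each large $\rho$ and all sufficiently large $n$. Here $C$ is independent of $\rho$.

Apply Proposition 2.4 with $\psi_n(w)=a+\rho w$, $h_n=p_n\circ\psi_n$ and $m=\frac34\log\rho+C$. Choose $r>|I|$ such that $f$ has no holomorphic extension to $|z-a|<r$. By assertion 3, the disc $|w|<r/\rho$ is not contained in a charged component. Being connected, it contains a point $w$ that lies in none. There $G_O\nu(w)=0$, and assertion 1 gives
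$$\log(\rho/4r)\le G\nu(w)\le\tfrac34\log\rho+C.$$
This is false for large $\rho$, which proves (4.3).

Now let $\lambda\le n$. Cauchy's estimate on discs of radius $(n/\lambda)^{1/2}$ gives
$$|f[x_1,\dots,x_{j+1}]|\le\max_I|s_\lambda^{(j)}|/j!\le e^n(\lambda/n)^{j/2}\|s_\lambda\|_\lambda.$$
By (4.3), $\|s_\lambda\|_\lambda\ge c^n(n/\lambda)^{3n/8}$. We also use a determinant bound of Floater, in the form given by Pramanick & Karvonen (2026, Lemma 2.7):
$$e^{-\lambda\sum_i(x_i-\bar x)^2}\le\det\Gamma_\lambda\prod_{k=0}^{n-1}\frac{k!}{\lambda^k}\le1,$$
where $\bar x$ is the mean of the design. It extends to repeated points by continuity. It gives $\log\det\Gamma_\lambda=\binom n2\log(\lambda/n)+O(n^2)$, and hence
$$\ell_n(\lambda)\ge\tfrac14n^2\log(n/\lambda)-Cn^2\quad\text{for }\lambda\le n.$$
On the other hand, Lemma 4.1 gives $\ell_n(n)\le Cn^2$. Thus $n/\lambda_n$ is bounded, and Theorem 4.2 applies. ∎

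With a fixed lengthscale, Gaussian interpolation at equispaced points can diverge exponentially for rational functions (Platte & Driscoll, 2005). Platte (2011) studied prescribed lengthscales that shrink with $n$. Maximum likelihood selects a suitable lengthscale by itself.

**Corollary 4.4.** *Let $f$ be non-entire, and let $a=x_1<\dots<x_n$ be equispaced and include both endpoints of $I$. Then $\max_I|f-s_{\lambda_n}|$ and $\max_I\operatorname{sd}_{\lambda_n}$ are $O(e^{-cn})$ for some $c>0$.*

*Proof.* Let $b$ be the spacing, $q=e^{-\lambda b^2}$ and $V_k=\prod_{j=1}^k(1-q^j)$. The orthogonality relations of the Rogers–Szegő polynomials (Simon, 2005, Sec. 1.6) give two facts. The kernel matrix has determinant $V_0\cdots V_{n-1}$, and the functional
$$F\mapsto\sum_{j=0}^{n-1}(-1)^jq^{j/2}\binom{n-1}{j}_qF(x_{n-j})\tag{4.4}$$
has norm $V_{n-1}^{1/2}$. The $q$-binomial coefficients here are at least one.

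Up to a factor independent of $\lambda$, $\exp(\ell_n/n)$ equals $\|s_\lambda\|_\lambda^2(V_0\cdots V_{n-1})^{1/n}$. At $\lambda=t_1n$ this expression is exponentially small, by Lemma 4.1 and because $q^n\ge c$. Since $V_k$ decreases, at $\lambda=\lambda_n$ we have
$$\|s_\lambda\|_\lambda^2V_{n-1}\le e^{-cn}\tag{4.5}$$
for large $n$. As $\|s_\lambda\|_\lambda\ge|f(a)|$ and $-\log V_{n-1}\le\pi^2/(6\lambda b^2)$, it follows that $\lambda_n\le Cn$.

Let $F$ have zero data and unit norm. Given $x\in I$, write $x=x_i+\xi$ with $|\xi|\le b/2$, and define the entire function
$$\tilde F(z)=F(z+\xi)\prod_{j\ne i}\frac{z-x_j}{z+\xi-x_j}.$$
Comparison with a harmonic sum shows that the product has modulus at least $n^{-C}$ at $x_i$, and at most $n^C$ wherever $\operatorname{dist}(z,I)\ge b$. Using the maximum principle on the remaining set, we get $\|\tilde F\|_\lambda\le n^C$.

The function $\tilde F$ vanishes at every $x_j$ with $j\ne i$, and $q^n\ge c$. Applying (4.4) to it therefore gives $|F(x)|\le n^CV_{n-1}^{1/2}$. Hence $Q_\lambda\le n^CV_{n-1}^{1/2}$ on $I$. Now (4.5) bounds the standard deviation, and Theorem 4.3 bounds the error. ∎

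## 5 Three Examples

All three examples use Taylor data at $a=0$.

**A logarithm.** Let $f(x)=1+\log(1-x)$, $I=[-9,0.9]$ and $D=\{|z-1|<100\}$. Then
$$\psi_*(w)=1-100^{-2w/(1-w)}\qquad\text{and}\qquad\varphi_*(I)=[-1/3,1/5].$$
By Theorem 3.2, maximum likelihood finds this infinitely-sheeted map from the Taylor coefficients. The error and the standard deviation are at most $3^{-n+o(n)}$ on all of $I$, although the Taylor series diverges for $x<-1$.

**The continuation assumption cannot be dropped.** Let $f(x)=1+\sum_{k\ge0}x^{4^k}$, $I=[-1/2,1/2]$ and $D=2\mathbb D$. The unit circle is a natural boundary, so $\psi_*(w)=w$. For $n=4^k$ and $\psi(w)=2w$, we have $\|h\|\asymp2^{n/4}$. The error is at least $|x|^n$, whereas $\operatorname{sd}_\psi(x)\le C2^{-3n/4}|x|^n$. Thus the conclusion of Theorem 2.5 fails.

For this warp, $\ell_n=-(\frac12+o(1))n^2\log2$. Every warp satisfies $\ell_n(\psi)\ge-n(n-1)\log\psi'(0)$. Approximate minimisers therefore have $\psi_n'(0)\ge\sqrt2-o(1)$ along these $n$, and the conclusion of Theorem 3.2 fails too.

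**The subexponential factor cannot be prescribed.** Let $l=l_n=o(n)$ be positive integers. Put $c_n=\binom nl^{-2}=e^{-o(n)}$ and
$$u_n(z)=c_n\sum_{k\ge0}\binom{k-n+l}{l}z^k=c_n\sum_{i=0}^l\binom{l-n}{l-i}\frac{z^i}{(1-z)^{i+1}}.$$
The binomial coefficients in the second sum are at most $\binom nl$ in modulus, and $\binom nl\ge(n/l)^l$. Hence $u_n\to0$ uniformly outside every neighbourhood of $1$. With $R_j=1+1/j$ and sufficiently rapidly increasing $n_j$, the function
$$f(z)=1+\sum_ju_{n_j}(z/R_j)$$
is holomorphic outside a countable compact set, and so is Brownian-continuable.

Take $I=[-1/2,1/2]$, $D=6\mathbb D$, $\psi(w)=6w$, $x=1/2$ and $n=n_j$. The $j$th term contributes at least $c_n(x/R_j)^n$ to the error. Its coefficients of orders $n-l,\dots,n-1$ vanish. With $r=6/R_j\ge3$, it therefore contributes to $\|h\|$ at most
$$c_n\sum_{i\ge0}\binom{l+i}{l}r^{n-l-1-i}=c_nr^n(r-1)^{-l-1}\le2^{-l}c_nr^n.$$
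The earlier terms are holomorphic in $|z|<R_{j-1}$, so their contributions are exponentially smaller than these two quantities if $n_j$ is large. The later terms can be made as small as we wish. Thus $|f(x)-s_\psi(x)|\ge2^{l_n}\operatorname{sd}_\psi(x)$ for infinitely many $n$.

## 6 Conclusion

For Brownian-continuable functions, maximum likelihood makes the error bars of a probabilistic Taylor expansion valid on the exponential scale. It also learns the Riemann surface on which the expansion should be made. The same mechanism protects the Gaussian kernel from exponential overconfidence when the function has a singularity.

The results are univariate and concern exact data. The threshold $n_0$ necessarily depends on $f$, because a high-order perturbation can leave the data unchanged. We have not addressed numerical conditioning or the cost of maximising the likelihood over warps. It would be interesting to know whether a polynomial factor can replace $e^{\varepsilon n}$ for algebraic functions.
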